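# The Critical Speed for Escaping Spurious Local Minima by Rigid Time Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time variation can release a gradient flow from spurious local minima when it is suitably matched to the landscape. We ask how fast it must be when it is not matched. We consider rigid translations with bounded speed and bounded acceleration. A single motion must lead the flow, from a prescribed bounded initial error, close to the global minimum trajectory of every landscape in a class. The class consists of the landscapes with gradient norm at most $1$ that grow with slope at least $\sigma\in(0,1)$ outside a small neighborhood of the minimizer. No bound on the Hessian is imposed.

In one dimension, the critical value of inertia times speed is exactly $(1+\sigma)/(2\sqrt\sigma)$. Above it, a damped triangular wave succeeds, however many spurious minima there are. Below it, for each acceleration bound, there is a landscape such that every motion fails on it or on its mirror image. In dimension at least two, with $\sigma\le1/20$, no finite speed suffices: for given speed and acceleration bounds, four landscapes, each uniformly close to a convex function, defeat all motions. Both lower bounds hold at all times.

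## I. Introduction

Consider the time-varying optimization problem

$$\min_{x\in\mathbb R^n}\ f\big(x-z(t)\big),\qquad t\ge0, \tag{1}$$

in which a nonconvex **landscape** $f$ is carried along by a **motion** $z(t)$. Online local search with a proximal penalty is modeled by the gradient system with **inertia** $\alpha>0$:

$$\dot x(t)=-\frac1\alpha\nabla f\big(x(t)-z(t)\big). \tag{ODE}$$

Ding, Lavaei and Arcak [1] showed that such systems can leave a spurious local minimum trajectory and track a global one. Their theory allows general time dependence and equality constraints, and their explicit examples are rigid translations. Their jumping theorems assume that the target trajectory is *dominant*: for long enough, the variation tilts the landscape so that the flow is attracted to the target throughout a region containing both minima. This hypothesis ties the variation to the landscape.

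The strongest improvement of [1] would remove this tie and require only that the global minimum be clearly better than its competitors. This leads to the question studied here: **How fast must a landscape move for one motion to lead local search to the global minimum, without knowledge of where that minimum is?**

### A. Motivating example

**Example 1.** In the moving frame, a motion with $\alpha|\dot z|=v$ acts as a force $\pm v$ added to $-f'$. If $|f'|\le1$, every $v>1$ pulls the solution out of every well. One might therefore expect any shaking of this strength to carry the solution downhill.

Build a hillside from identical teeth of length $13$. Each tooth has slope $-1$ over a length $3$ and slope $5/8$ over a length $10$, so the average slope is $1/4$. The times needed to cross one tooth, in units of $\alpha$, are as follows.

| | crossing time | $v=9/8$ | $v=5/4$ | $v=2$ |
|---|---|---|---|---|
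| uphill | $\frac{3}{v+1}+\frac{10}{v-5/8}$ | $\approx21.4$ | $52/3$ | $\approx8.3$ |
| downhill | $\frac{3}{v-1}+\frac{10}{v+5/8}$ | $\approx29.7$ | $52/3$ | $\approx6.8$ |

At $v=9/8$ the solution can leave every well, but long alternating pushes of equal duration move it uphill. The drift changes sign at $v=5/4$. We will prove that $5/4$ is the exact threshold for growth slope $1/4$: no waveform of bounded acceleration lowers it, and no other landscape raises it.

### B. Our contributions

We define a critical speed $V_n(\sigma)$ for motions of bounded acceleration acting on landscapes with gradient bound $1$ and growth slope $\sigma$ (Definition 3). We prove that

$$V_1(\sigma)=v_*(\sigma):=\frac{1+\sigma}{2\sqrt\sigma},\qquad\qquad V_n(\sigma)=\infty\quad\text{for }n\ge2,\ \sigma\le\tfrac1{20}. \tag{2}$$

Theorem 1 shows that in one dimension, dominance can be replaced by the growth condition once the speed exceeds $v_*(\sigma)$. Theorem 2 shows that this is impossible at any smaller speed. Its landscapes satisfy the regularity assumptions of [1], and they are one-point strongly convex around the global minimizer on an interval that does not shrink with the acceleration bound. Since $v_*(\sigma)\to\infty$ as $\sigma\to0$, selecting the right well can require arbitrarily more speed than leaving the wrong ones.

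Theorem 3 shows that in higher dimensions no speed suffices. There, sustained shaking can make the tracking error grow linearly in time on a nearly convex landscape. In both lower bounds, the hard landscapes depend on the speed and acceleration bounds, but not on the motion.

### C. Related work

**Spurious trajectories in time-varying optimization:** The closest works are [1] and Fattahi et al. [2]. The latter gives landscape-dependent sufficient conditions for (1) under sinusoidal and damped sinusoidal motions. It also records a necessary condition that compares the forcing with the slopes near the spurious minima. In our normalization, that condition holds automatically at speeds above $1$. A smoothing effect of load variation in power systems is studied in [3]. We know of no earlier lower bound for this problem that applies to arbitrary waveforms at speeds exceeding every slope of the landscape.

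**Smoothing and annealing:** In the limit of infinite speed, a triangular wave averages $f$ over an interval. Arıkan, Burachik and Kaya [4] use such averages with shrinking width and prove global convergence for quartic polynomials. Decaying dithers appear in extremum seeking [5], and geometrically decaying steps are classical in subgradient methods [6]. The motion in Theorem 1 draws on these ideas, but its analysis uses no averaging, which is what gives the exact constant. Annealing results such as [7] use Gaussian forcing, which lies outside our class of motions.

**Ratchets and wiggly energies:** Transport by a rocked sawtooth, as in Example 1, is a known physical effect [8]. The comparison of crossing times under two opposite forces also underlies ratchets driven by two-state noise [9]. The mean-velocity formula (7) is standard for gradient flows of wiggly energies [10], [11]. Deflection of driven particles along preferred directions of a periodic landscape has been observed experimentally [12]. We add the extremal tooth shape, a comparison valid for all admissible inputs over unbounded time, and a planar construction that covers all directions of forcing at once.

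### D. Paper organization

Section II formulates the problem. Section III develops the crossing-time estimates and the two building blocks of the lower bounds. Section IV proves the main results, and Section V concludes.

### E. Notation

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. A *Morse function* is a $C^\infty$ function whose critical points are all nondegenerate. For $n\ge2$, we identify $\mathbb R^2$ with the plane of the first two coordinates and write $\Pi$ for the projection onto it.

## II. Preliminaries and Problem Formulation

### A. Landscapes and motions

**Definition 1.** For $\sigma\in(0,1)$ and $r>0$, the class $\mathcal F_n(\sigma,r)$ consists of the functions $f\in C^2(\mathbb R^n)$ that have a unique global minimizer $y^*$ and satisfy

$$\|\nabla f(y)\|\le1,\qquad f(y)-f(y^*)\ge\sigma\big(\|y-y^*\|-r\big)\qquad\text{for all }y.$$

The slack $r$ allows $f$ to be smooth at $y^*$. The number of spurious minima is unrestricted. Multiplying all landscapes by $G>0$ multiplies the critical speed by $G$.

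The change of variables $y=x-z$, $s=t/\alpha$, $u=-\alpha\dot z$ turns (ODE) into

$$y'(s)=u(s)-\nabla f\big(y(s)\big). \tag{3}$$

The global minimum trajectory of (1) is $y^*+z(t)$, so the tracking error is $\|y(s)-y^*\|$.

**Definition 2.** The class $\mathcal U(v,A)$ of **admissible inputs** consists of the $A$-Lipschitz functions $u:[0,\infty)\to\mathbb R^n$ with $\|u(s)\|\le v$ for all $s$.

In terms of the motion, this means $\alpha\|\dot z\|\le v$ and $\alpha^2\|\ddot z\|\le A$ almost everywhere. We call $v$ the speed and $A$ the acceleration bound. For admissible inputs, solutions of (3) are unique and exist for all $s\ge0$.

We will use the following comparison lemma [13, Lemma 3.4]. Let $F(y,s)$ be scalar, continuous, and locally Lipschitz in $y$. A $C^1$ function satisfying $y'\ge F(y,s)$ that starts at or above a $C^1$ function satisfying $y'\le F(y,s)$ stays at or above it.

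### B. Tracking and the critical speed

Following [1], we call $f$ **$(c,\rho)$-one-point strongly convex** around $\bar y$ if $\nabla f(y)^\top(y-\bar y)\ge c\|y-\bar y\|^2$ whenever $\|y-\bar y\|\le\rho$. This ball then lies in the region of attraction of $\bar y$. A solution of (3) that eventually stays in it therefore $\rho$-tracks $\bar y+z(t)$ in the sense of [1].

**Definition 3.** A speed $v$ is **sufficient** for $(n,\sigma)$ if, for every $\varepsilon>0$, there exist $r,A>0$ and $u\in\mathcal U(v,A)$ such that

$$\limsup_{s\to\infty}\|y(s)-y^*\|\le\varepsilon$$

for every $f\in\mathcal F_n(\sigma,r)$ and every solution of (3) with $\|y(0)-y^*\|\le2$. The **critical speed** $V_n(\sigma)$ is the infimum of the sufficient speeds, with $\inf\emptyset=\infty$.

**Remark 1.** In fixed dimension, this class is easy for an algorithm that stores function values. If $y^*$ lies in a known ball of radius $D$, the best point of a $(\sigma D/4)$-net of that ball is within $D/4+r$ of $y^*$. Repeating this step reaches accuracy $O(r)$ with logarithmically many evaluations. The lower bounds below thus reflect a limitation of (ODE) itself.

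## III. Crossing Times and One-Way Walls

### A. Return trips are shorter above the threshold

Let $n=1$ and $v>v_*(\sigma)$, and note that $v_*(\sigma)>1$. Set

$$a=\frac{1+\sigma}2,\qquad \beta=\frac{(v+1)(v-a)^2}{(v-1)(v+a)^2},\qquad \lambda=\frac{2v}{(v-1)(v+a)^2}.$$

Expanding gives

$$(v-1)(v+a)^2-(v+1)(v-a)^2=2(\sigma v^2-a^2)=2\sigma(v^2-v_*^2). \tag{4}$$

Hence $0<\beta<1$ and $\lambda\sigma/(1-\beta)=v/(v^2-v_*^2)$.

Let $f\in\mathcal F_1(\sigma,r)$, translated so that $y^*=0$, and define

$$\Theta_+(y)=\int_0^y\frac{dx}{v-f'(x)},\qquad \Theta_-(y)=\int_0^y\frac{dx}{v+f'(x)}.$$

Along (3), $\Theta_+(y)$ increases at unit rate when $u=v$, and $\Theta_-(y)$ decreases at unit rate when $u=-v$.

Let $T_{\rm out}(y)$ be the travel time from $0$ to $y$, and $T_{\rm in}(y)$ the travel time from $y$ back to $0$, under the appropriate constant inputs $\pm v$. The pair $(T_{\rm out},T_{\rm in})$ equals $(\Theta_+,\Theta_-)$ for $y\ge0$ and $(-\Theta_-,-\Theta_+)$ for $y\le0$.

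**Lemma 1.** *For every $y\in\mathbb R$,*

$$T_{\rm in}(y)\le\beta\,T_{\rm out}(y)+\lambda\sigma r. \tag{5}$$

*Proof.* For $|p|\le1$ we have the identity

$$\frac\beta{v-p}-\frac1{v+p}-\lambda(p-\sigma)=\lambda\,\frac{(p+1)(p-a)^2}{v^2-p^2}\ \ge0. \tag{6}$$

To verify it, multiply by $v^2-p^2$. Both sides become cubics in $p$ with leading terms $\lambda p^3-\lambda\sigma p^2$. They agree at $p=\pm v$ by the definitions of $\beta$ and $\lambda$, so they are equal.

For $y\ge0$, put $p=f'(x)$ and integrate over $[0,y]$:

$$\beta T_{\rm out}(y)-T_{\rm in}(y)\ge\lambda\big(f(y)-f(0)-\sigma y\big)\ge-\lambda\sigma r.$$

For $y<0$, apply this to the function $x\mapsto f(-x)$. ∎

### B. A ratchet below the threshold

The right side of (6) vanishes at the slopes $-1$ and $a$, which identifies the extremal tooth.

For a $1$-periodic slope profile $R$ and a constant $q\notin[\inf R,\sup R]$, define

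$$H_R(q)=\Big(\int_0^1\frac{dx}{q-R(x)}\Big)^{-1}. \tag{7}$$

For smooth $R$ and $w>0$, a solution of $y'=q-R(y/w)$ is monotone and crosses each period in time $w/|H_R(q)|$. Its displacement over a time $\tau$ is therefore within $w$ of $H_R(q)\tau$.

**Lemma 2.** *Let $1\le v<v_*(\sigma)$. There exist $\delta\in(0,1/2)$, $\gamma\in(0,1]$ and a smooth $1$-periodic function $R$ such that:*

1. *$-1\le R<1-\delta$, $R=-1$ near the integers, and all zeros of $R$ are simple;*
2. *$\bar\sigma:=\int_0^1R>\sigma$;*
3. *$H_R(q-\delta)+H_R(-q-\delta)\ge\gamma$ for all $q\in[1,v]$.*

*Proof.* Choose $\sigma_1\in(\sigma,1)$ with $v<v_*(\sigma_1)$, and let $a_1=(1+\sigma_1)/2$. Let $R_0$ equal $-1$ on an interval of length $(a_1-\sigma_1)/(1+a_1)$ centered at each integer, and $a_1$ elsewhere. Its mean is $\sigma_1$, and (7) gives

$$H_{R_0}(q)=\frac{(q+1)(q-a_1)}{q+a_1}.$$

This expression extends continuously to $q=-1$. By the algebraic identity (4), applied with $\sigma_1$ and $q$,

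$$H_{R_0}(q)+H_{R_0}(-q)=\frac{2\sigma_1\big(v_*(\sigma_1)^2-q^2\big)}{q^2-a_1^2}>0\qquad\text{for }q\in[1,v].$$

By compactness, we can fix $\delta\in(0,1-a_1)$ such that $H_{R_0}(q-\delta)+H_{R_0}(-q-\delta)$ has a positive minimum on $[1,v]$.

Now replace each jump of $R_0$ by a smooth monotone transition on a short interval, crossing zero with nonzero derivative. The arguments $\pm q-\delta$ stay at a positive distance from $[-1,a_1]$. As the transition intervals shrink, the values $H_R(\pm q-\delta)$ therefore converge to $H_{R_0}(\pm q-\delta)$ uniformly in $q\in[1,v]$, and the mean converges to $\sigma_1$. All three properties hold for sufficiently short transitions. ∎

The next lemma says that an admissible input and its negative together produce almost no downhill progress on these teeth, however long they act.

**Lemma 3.** *Take $v,R,\delta,\gamma$ as in Lemma 2. Let $u\in\mathcal U(v,A)$, $0<\tau\le\delta/A$ and $0<w\le\gamma\tau/4$. Suppose that $C^1$ functions $y_1,y_2$ on $[s_0,s_1]$ satisfy*

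$$y_1'\ge u-R(y_1/w),\qquad y_2'\ge-u-R(y_2/w).$$

*Then $Y=y_1+y_2$ satisfies $Y(s_1)\ge Y(s_0)-2w-2\tau$.*

*Proof.* Let $K=\lfloor y_1/w\rfloor+\lfloor y_2/w\rfloor$, so that $Y-2w\le wK\le Y$. Divide $[s_0,s_1]$ into windows of length $\tau$, followed by a shorter remainder. We claim that $K$ is at least as large at the end of each window as at its start.

Suppose first that $|u|\le1$ throughout the window. For each integer $m$, we have $\pm u-R(m)=\pm u+1\ge0$, so the constant $mw$ is a subsolution of both equations. By the comparison lemma, neither summand of $K$ decreases.

Otherwise, $|u|=q\in(1,v]$ at some time in the window. By symmetry, assume that $u=q$ at that time. Then $|u-q|\le\delta$ throughout the window. Compare $y_1$ and $y_2$ with the solutions for the constant inputs $q-\delta$ and $-q-\delta$. This shows that $Y$ increases by at least

$$\big(H_R(q-\delta)+H_R(-q-\delta)\big)\tau-2w\ge\gamma\tau-2w\ge2w.$$

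The claim follows in this case too.

At the end of the last full window, we therefore have $Y\ge wK(s_0)\ge Y(s_0)-2w$. Since $Y'\ge-2$, the remainder costs at most $2\tau$. ∎

### C. One-way walls in the plane

In one dimension, a large force overcomes every obstacle. In the plane, a weak wall still deflects a fast solution that meets it at a grazing angle. We now place such walls in many directions while keeping the gradient bounded independently of their number.

**Lemma 4.** *Let $N\ge1$ be an integer. For integers $|j|\le N$, put $m_j=(N,j)$ and $\nu_j=m_j/\|m_j\|$. There is a smooth $\mathbb Z^2$-periodic function $\Psi$ on $\mathbb R^2$ with $|\Psi|\le0.001$ and*

$$-\nabla\Psi(y)=\sum_jB_j(y)\,\nu_j+E_0,$$

*where:*

1. *$\|E_0\|\le0.001$, $B_j\ge0$ and $\sum_jB_j\le0.94$;*
2. *$B_j(y)=0.47$ whenever $\nu_j^\top y\in P_j$, where $P_j$ is a two-sided arithmetic progression with step at most $1$, and $P_0\supseteq\mathbb Z$.*

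*Proof.* On the torus $\mathbb R^2/\mathbb Z^2$, consider the sets $\Gamma_j=\{y:m_j^\top y\in c_j+\mathbb Z\}$. Any two of them meet in finitely many points, because the $m_j$ are pairwise linearly independent. Starting from $c_0=0$, choose the offsets $c_j$ one at a time so that each new set avoids all earlier intersection points. Then no point lies in three of the $\Gamma_j$.

By compactness, there is $\theta>0$ such that no point lies in three of the sets

$$\{y:\operatorname{dist}(m_j^\top y-c_j,\mathbb Z)\le\theta\}.$$

Decrease $\theta$ until $(2N+1)\theta\le0.001$. Let $B$ be smooth and $1$-periodic, with $0\le B\le B(0)=0.47$, and let it vanish at distance $\theta$ or more from $\mathbb Z$. Its mean $\bar B$ is at most $\theta$. The function $\psi(t)=\int_0^t(B-\bar B)$ is periodic and satisfies $|\psi|\le\theta$. The lemma now holds with

$$\Psi(y)=-\sum_j\frac{\psi(m_j^\top y-c_j)}{\|m_j\|},\qquad B_j(y)=B(m_j^\top y-c_j),$$

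together with $E_0=-\bar B\sum_j\nu_j$ and $P_j=(c_j+\mathbb Z)/\|m_j\|$. ∎

## IV. Main Results

### A. Escaping above the critical speed

**Theorem 1 (Sufficient speed in one dimension).** *Let $\sigma\in(0,1)$ and $v>v_*(\sigma)$. There is $C=C(\sigma,v)$ with the following property. For all $0<r\le D$, there is an input $u\in\mathcal U(v,C/r)$, generated by a bounded motion, such that for every $f\in\mathcal F_1(\sigma,r)$ and every solution of (3) with $|y(0)-y^*|\le D$,*

$$|y(s)-y^*|\le\frac{8r}{1-v_*(\sigma)^2/v^2}\qquad\text{for all }s\ge CD. \tag{8}$$

*Proof.* Take $y^*=0$ and use the notation of Section III-A. Put

$$\mu=\frac{\lambda\sigma r}2,\qquad \eta=\frac{v-1}{v+1}\,\mu,\qquad \tau_\infty=\frac{4\mu}{1-\beta}=\frac{2vr}{v^2-v_*^2}.$$

Let $\tau_0=D/(v-1)$, and let $\tau_k=\tau_\infty+2\beta^k\tau_0$ for $k\ge1$.

The input consists of sweeps $k=0,1,2,\dots$. During sweep $k$, it equals $(-1)^kv$ for a time $\tau_k$. Consecutive sweeps are joined by a turn of duration $\eta$, on which $u$ is linear. The Lipschitz constant is $2v/\eta\le C/r$. Each turn has integral zero and $(\tau_k)_{k\ge1}$ is decreasing, so $\int_0^su$, and hence the motion, is bounded.

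Evaluate $y$ at the start of sweep $k$, and let $d_k=-\Theta_+(y)$ for even $k$ and $d_k=\Theta_-(y)$ for odd $k$. This is the signed time that the sweep needs to reach $0$. Both $\Theta_\pm$ are $1/(v-1)$-Lipschitz, so $|d_0|\le\tau_0$.

Suppose that $d_k\le\tau_k$. Then sweep $k$ ends at a point $\hat y$ with $(-1)^k\hat y\ge0$ and $T_{\rm out}(\hat y)=\tau_k-d_k$. The following turn moves the solution by at most $(v+1)\eta$, so $|d_{k+1}-T_{\rm in}(\hat y)|\le\mu$. Lemma 1 gives

$$-\mu\le d_{k+1}\le\beta(\tau_k-d_k)+3\mu.$$

For $k=0$, the right side is at most $2\beta\tau_0+3\mu\le\tau_1$. For $k\ge1$ with $d_k\ge-\mu$, it is at most $\beta\tau_k+4\mu=\tau_{k+1}$. By induction, $-\mu\le d_k\le\tau_k$ for all $k\ge1$.

Since $|y|\le(v+1)|\Theta_\pm(y)|$, throughout sweep $k\ge1$ and the following turn we have

$$|y|\le(v+1)(\tau_k+\mu+\eta)\le(v+1)(\tau_k+\tau_\infty/2).$$

Let $k_0\ge1$ be the first index with $\tau_{k_0}\le\frac32\tau_\infty$. From sweep $k_0$ on,

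$$|y|\le2(v+1)\tau_\infty\le4v\tau_\infty,$$

which is the bound in (8). Finally, $k_0=O(1+\log(D/r))$, so sweep $k_0$ starts at time $O(D+k_0r)=O(D)$. The implied constants depend only on $\sigma$ and $v$. ∎

**Remark 2.** Suppose also that $f$ is $(c,\rho)$-one-point strongly convex around $y^*$, with $\rho$ at least the right side of (8). Then the solution escapes, in the sense of [1], from every spurious minimum at distance less than $D$ from $y^*$ to the global one.

### B. Failure below the critical speed

**Theorem 2 (Necessary speed in one dimension).** *Let $\sigma\in(0,1)$ and $0<v<v_*(\sigma)$. There are $\rho,r_0,C>0$, depending only on $\sigma$ and $v$, with the following property. For all $0<r\le r_0$ and $A\ge1/r$, there is a Morse function $f\in\mathcal F_1(\sigma,r)$ such that:*

1. *$f$ has its global minimizer at $-1$ and a spurious local minimizer at $1$, is $(1/\rho,\rho)$-one-point strongly convex around both, and satisfies $|f''|\le CA$;*
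2. *for every $u\in\mathcal U(v,A)$, the solutions $y$ and $\tilde y$ of (3) for $f$ and for $\tilde f(x)=f(-x)$, started at any common point, satisfy*

$$y(s)\ge\tilde y(s)-r\qquad\text{for all }s\ge0. \tag{9}$$

*In particular, at every time, at least one of the two tracking errors is at least $1-r/2$.*

*Proof.* Increasing $v$ enlarges $\mathcal U(v,A)$, so we may assume $v\ge1$. Take $R,\bar\sigma,\delta,\gamma$ from Lemma 2.

*Step 1: construction.* Write $\ell=(1-\sigma)\rho/8$ and $b=1-\rho-2\ell$. Fix $\rho>0$ so small that

$$b\ge\tfrac12,\qquad 2\bar\sigma b-6\ell\ge2\sigma. \tag{10}$$

Let $r_0=\ell/(v+4)$ and $\tau=\delta/(2A)$. Choose $w\in[\gamma\tau/8,\gamma\tau/4]$ so that $b/w$ is an integer. Then $\tau<r/4$, and therefore $2w+2\tau<r\le\ell$.

Fix a smooth odd function $\chi$ that is concave on $[0,\infty)$ and equals $1$ on $[1,\infty)$. Then $W(x)=\chi(x/r)$ is nondecreasing. Define $f$ by $f(-1)=0$ and

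$$f'(x)=\begin{cases}
W(x+1), & x\le-b-2\ell,\\
-\chi\big(3+2(x+b)/\ell\big), & -b-2\ell\le x\le-b-\ell,\\
-1, & -b-\ell\le x\le-b,\\
R(x/w), & -b\le x\le b,\\
W(x-1), & x\ge b.
\end{cases}$$

Thus $f$ has two wells of identical shape, joined by a rising ratchet. The pieces fit smoothly, $|f'|\le1$, and all zeros of $f'$ are simple. Moreover, $|f''|=O(1/r+1/\ell+1/w)=O(A)$. Concavity gives $xW(x)\ge x^2/\rho$ for $|x|\le\rho$, which proves the one-point strong convexity.

*Step 2: growth.* For $x\le-b-2\ell=-1+\rho$, we have $f(x)\ge|x+1|-r$, and $f(x)>0$ unless $x=-1$.

To the right of this range, we claim that $f(x)\ge\sigma(x+1)$. The choice of $\ell$ gives $\rho-5\ell\ge\sigma(\rho+2\ell)=\sigma(1-b)$. There are three cases.

- On $[-b-2\ell,-b]$, we have $f(x)\ge\rho-3\ell\ge\sigma(x+1)$.
- On $[-b,b]$, an incomplete tooth costs at most $2w$, so $f(x)\ge\rho-5\ell+\bar\sigma(x+b)\ge\sigma(x+1)$.
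- We have $f(b)\ge\rho-3\ell+2\bar\sigma b$, and hence $f(1)\ge2\bar\sigma b-5\ell$. For $x\ge b$, (10) then gives $f(x)\ge f(1)+|x-1|-r\ge2\sigma+|x-1|\ge\sigma(x+1)$.

Thus $f\in\mathcal F_1(\sigma,r)$, and part 1 holds.

*Step 3: localization.* Let $d=\tilde y-y$, so that $d'=f'(y)-\tilde f'(\tilde y)$. Suppose that (9) fails. Then there is an interval $[s_0,s_1]$ on which $0\le d\le r$, with $d(s_0)=0$ and $d(s_1)=r$.

On the two buffers $[-b-\ell,-b]$ and $[b,b+\ell]$, we have $f'=-1$ and $\tilde f'=1$. Remove a length $r$ from each end of each buffer. While $y$ is in a shortened buffer, both solutions lie in the full buffer, so $d'=-2$.

Crossing a shortened buffer takes time at least $(\ell-2r)/(v+1)>r$ and would decrease $d$ by more than $2r$. Hence the interval $y([s_0,s_1])$ contains neither shortened buffer. It follows that both solutions stay, throughout $[s_0,s_1]$, in a single one of the three zones

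$$(-\infty,-b],\qquad[-b-\ell,\,b+\ell],\qquad[b,\infty).$$

*Step 4: comparison in each zone.* In the left zone, $f'(x)\le W(x+1)=\tilde f'(x)$. Since $W$ is nondecreasing and $y\le\tilde y$, we get $d'\le0$. In the right zone, $f'(x)=W(x-1)\le\tilde f'(x)$, and again $d'\le0$.

In the middle zone, $f'(x)\le R(x/w)$. The functions $y_1=y$ and $y_2=-\tilde y$ satisfy $y_1'=u-f'(y_1)$ and $y_2'=-u-f'(y_2)$. Lemma 3 applies with $Y=-d$ and gives $d(s_1)\le2w+2\tau<r$.

Each case contradicts $d(s_1)=r$, which proves (9). Since $\tilde f$ has its global minimizer at $1$, the last assertion follows from $(y+1)+(1-\tilde y)\ge2-r$. ∎

**Remark 3.** By (9), a motion that brings $\tilde y$ to its global minimizer also brings $y$ to within $r$ of its spurious minimizer at $1$, or beyond it. Success on one landscape forces failure on the other.

### C. Failure at every speed in higher dimensions

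Let $\Xi=\{(\pm1,0),(0,\pm1)\}$. For an input $u$, let $\Lambda(s)$ be the amount of time in $[0,s]$ during which $\|\Pi u\|>2/5$.

**Theorem 3 (No sufficient speed for $n\ge2$).** *Let $n\ge2$, $v\ge1$, $0<r\le1$ and $A\ge1/r$. There are four Morse functions $f_\xi\in\mathcal F_n(1/20,r)$, $\xi\in\Xi$, such that:*

1. *each $f_\xi$ is within $r$ of a convex function in the uniform norm, satisfies $\|\nabla^2f_\xi\|\le C(v)A$, and has its global minimizer $y_\xi^*$ within $r$ of $-\xi$;*
2. *for every $u\in\mathcal U(v,A)$, the four solutions $y_\xi$ of (3), started at any common point, satisfy*

$$\max_{\xi\in\Xi}\|y_\xi(s)-y^*_\xi\|\ge1-r+\frac{\Lambda(s)}{400}\qquad\text{for all }s\ge0. \tag{11}$$

*Proof.* *Step 1: construction.* Put $N=\lceil200v\rceil$, $\tau=1/(200A)$ and $w=\tau/1000$. Take $\Psi$ from Lemma 4, and let $Q_\xi$ be the planar rotation taking $(1,0)$ to $\xi$. Define

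$$f_\xi(y)=0.052\sqrt{\|y+\xi\|^2+w^2}+p_\xi^\top y+w\,\Psi\big(Q_\xi^\top\Pi y/w\big).$$

Here $\|p_\xi\|\le0.001$ is chosen so that $f_\xi$ is Morse and has a unique global minimizer. Almost every such vector works. The Morse property follows from Sard's theorem. Uniqueness holds wherever the minimum value, a finite concave function of $p_\xi$, is differentiable.

Write $\nu_{\xi,j}=Q_\xi\nu_j$ and $B_{\xi,j}(y)=B_j(Q_\xi^\top\Pi y/w)$. Then

$$-\nabla f_\xi=F_\xi+E_\xi,\qquad F_\xi=\sum_jB_{\xi,j}\,\nu_{\xi,j},\qquad\|E_\xi\|\le0.055. \tag{12}$$

In particular, $\|\nabla f_\xi\|\le0.995$. We also have

$$f_\xi(y)-f_\xi(-\xi)\ge0.051\|y+\xi\|-0.054w\ge\tfrac1{20}\big(\|y+\xi\|-2w\big).$$

Hence $\|y_\xi^*+\xi\|\le2w$ and $f_\xi(y)-f_\xi(y_\xi^*)\ge\frac1{20}(\|y-y^*_\xi\|-4w)$. Since $4w\le r$, we get $f_\xi\in\mathcal F_n(1/20,r)$.

The first two terms of $f_\xi$ are convex, and the third is bounded by $w$. The Hessian is $O(1/w)$, with a constant depending only on $N$. This proves part 1.

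*Step 2: the walls are one-way.* The normals satisfy

$$\nu_{\xi,j}^\top\nu_{\xi,k}\ge0,\qquad\xi^\top\nu_{\xi,j}\ge1/\sqrt2. \tag{13}$$

Let $\nu=\nu_{\xi,j}$, and suppose that $\nu^\top u\ge-0.41$ on a time interval. Whenever $\nu^\top y_\xi\in wP_j$ during this interval, Lemma 4, (12) and (13) give

$$\nu^\top y_\xi'\ge-0.41+0.47-0.055>0.$$

Thus $\nu^\top y_\xi$ cannot cross a point of $wP_j$ downward. In particular, it decreases by at most $w$ over the interval.

*Step 3: a monotone count.* Define

$$S=\sum_{\xi}\xi^\top y_\xi,\qquad K=\sum_\xi\big\lfloor\xi^\top y_\xi/w\big\rfloor,$$

so that $S-4w\le wK\le S$. Because $\sum_\xi\xi=0$, we have $S(0)=0$, and the input cancels in $S'$:

$$S'\ge\sum_\xi\xi^\top F_\xi(y_\xi)-0.22. \tag{14}$$

Every term of the last sum is nonnegative by (13).

Divide time into windows of length $\tau$. Call a window *slow* if $\|\Pi u\|\le0.4$ throughout it, and *fast* otherwise. In a slow window, Step 2 applies to each $\nu_{\xi,0}=\xi$. Since $P_0\supseteq\mathbb Z$, no summand of $K$ decreases.

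In a fast window, there are a time $\bar s$ and a planar unit vector $\bar\nu$ with $\bar\nu^\top u(\bar s)=-0.4$. The vectors $\nu_{\xi,j}$ form a $(1/N)$-net of the unit circle, so we may choose $\nu=\nu_{\xi,j}$ within $1/N$ of $\bar\nu$. Since $v/N+A\tau\le0.01$,

$$-0.41\le\nu^\top u\le-0.39\qquad\text{throughout the window.}$$

For this $\xi$, integrate $\nu^\top y_\xi'$ over the window and use Step 2:

$$-w\le-0.39\tau+\int\nu^\top F_\xi(y_\xi)\,ds+0.055\tau.$$

Consequently,

$$\int\xi^\top F_\xi\,ds\ \ge\ \frac1{\sqrt2}\int\sum_kB_{\xi,k}\,ds\ \ge\ \frac1{\sqrt2}\int\nu^\top F_\xi\,ds\ \ge\ \frac{0.334\,\tau}{\sqrt2}\ \ge\ 0.236\,\tau.$$

By (14), $S$ increases by at least $0.016\tau$ over the window. Therefore $wK$ increases by at least $0.016\tau-4w\ge\tau/100$.

*Step 4: conclusion.* By time $s$, at least $\Lambda(s)/\tau-1$ fast windows have been completed. The unfinished window decreases $S$ by at most $0.22\tau$. Hence

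$$S(s)\ge-4w+\frac{\Lambda(s)-\tau}{100}-0.22\tau\ge\frac{\Lambda(s)}{100}-\tau.$$

It follows that

$$\max_\xi\|y_\xi-y^*_\xi\|\ge\frac14\sum_\xi\xi^\top(y_\xi-y^*_\xi)\ge\frac S4+1-2w\ge1-r+\frac{\Lambda(s)}{400}.\qquad∎$$

**Remark 4.** Suppose that $u$ is admissible and periodic, and that $\|\Pi u\|>2/5$ at some time. Then $\Lambda(s)$ grows linearly, so at least one of the four solutions is unbounded. With no motion, all four are bounded, because $f_\xi$ is coercive and decreases along the flow. On this family, time variation makes the worst-case error unbounded.

### D. The critical speed

**Theorem 4.** *For every $\sigma\in(0,1)$, $V_1(\sigma)=(1+\sigma)/(2\sqrt\sigma)$. For $n\ge2$ and $0<\sigma\le1/20$, $V_n(\sigma)=\infty$.*

*Proof.* Theorem 1, with $D=2$ and $r$ small, shows that every $v>v_*(\sigma)$ is sufficient for $n=1$.

Now let $v<v_*(\sigma)$, and consider any $r$, $A$ and $u\in\mathcal U(v,A)$. Decreasing $r$ shrinks the class of landscapes, and increasing $A$ keeps $u$ admissible. We may therefore assume that Theorem 2 applies and that $r\le1/2$. Start both solutions at $0$. At each time, one of them has error at least $1/2$, so for one of the two landscapes the limit superior of the error is at least $1/2$. Thus $v$ is not sufficient.

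For $n\ge2$, apply the same argument to any $v\ge1$, using Theorem 3 and the inclusion $\mathcal F_n(1/20,r)\subseteq\mathcal F_n(\sigma,r)$. Smaller speeds are then insufficient as well. ∎

### E. Discussions

**Adaptive inertia:** It is suggested in [1] that the inertia be varied over time. For a prescribed continuous schedule $\alpha(t)>0$, the substitution $s=\int_0^t dt'/\alpha(t')$ again gives (3), with $u=-\alpha\dot z$. Theorems 2 and 3 therefore cover every such schedule for which $u$ is admissible. They do not cover an inertia chosen by feedback from the state.

**Curvature:** The hard landscapes have Hessians of size $O(A)$, so the lower bounds also apply under a curvature bound. Take $r$ and $C$ as in Theorem 2 or 3, and restrict the class to $\|\nabla^2f\|\le L$, where $L\ge C/r$. Then every input in $\mathcal U(v,L/C)$ fails on the restricted class. A successful motion at these speeds would need an acceleration at least proportional to $L$.

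## V. Conclusion

For rigid translations of bounded acceleration, we studied when the dominance hypothesis of [1] can be replaced by a gradient bound and a linear growth condition. In one dimension, this is possible above the speed $(1+\sigma)/(2\sqrt\sigma)$ and impossible below it. In higher dimensions, with $\sigma\le1/20$, it is impossible at every speed.

We have not decided whether the critical speed itself is sufficient in one dimension, or determined $V_n(\sigma)$ for $n\ge2$ and $\sigma>1/20$. It also remains open whether every speed fails for $n\ge2$ when the radius of one-point strong convexity is fixed independently of the acceleration bound, as it is in Theorem 2.
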